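# Well-Conditioned Causal Effects with No Short Stable Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for causal identification return symbolic expressions, and equivalent expressions for one effect can have very different condition numbers. This suggests searching among them for a stable one. We show that such a search can fail even when the problem itself is well conditioned.

We construct causal graphs on $n$ observed vertices with an identifiable effect that equals the value of a zero-sum game whose payoffs are ratios of observed marginals. Solving the game by linear programming gives an estimator with condition number at most 4, for all alphabets and all positive inputs. In contrast, every symbolic expression of size $2^{o(n)}$ that identifies the effect over all alphabets has condition number $2^{\Omega(n)}$. A relative error of $2^{-\Omega(n)}$ in its input can put its output $0.49$ away from the true probability. The lower bound is unconditional, and it allows subtraction, arbitrary nonlinear operations and shared subexpressions. Thus the do-calculus, although complete for identification, cannot yield a subexponential-time algorithm whose output is always numerically stable.

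## 1 INTRODUCTION

A causal graph with latent variables sometimes determines the effect of an intervention from the observed distribution [Pearl, 1995]. The **ID** algorithm decides when this happens, and then returns a formula built from sums, products and quotients of observed probabilities [Tian and Pearl, 2002, Shpitser and Pearl, 2006, Huang and Valtorta, 2006]. When the observed distribution is known exactly, such formulas are all that one needs.

In applications the input is distorted by sampling, selection or rounding. Schulman and Srivastava [2016] measured the sensitivity to such distortions by the *condition number*, and found graphs on which the output of **ID** has condition number $\Omega(\exp(n^{0.49}))$. Gordon et al. [2021] proved the upper bound $n\exp(O(c\log c))$ for graphs whose C-components have size at most $c$. They also showed that the choice of formula matters: two expressions for the same effect can have condition numbers $\Theta(\sqrt n)$ and at most $2$. They closed by asking for a notion of the best expression for a given instance.

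No formula can repair a problem that is itself ill conditioned. The natural hope is that whenever an effect *can* be computed stably, some reasonably short formula does so, and a better identification algorithm could find it.

**Our Contribution** We show that this hope fails by an exponential margin. Theorem 4 gives a family of effects that can be computed with condition number at most $4$, as values of games. Theorem 5 shows that every symbolic expression for these effects is either exponentially large or exponentially ill conditioned. The upper bound holds at every input, so the lower bound cannot be blamed on a difficult distribution. To our knowledge, the largest gap previously known between two ways of computing one effect was the $\sqrt n$ gap above, and it concerned two particular expressions.

We also show that the instability can be invisible on the model. Proposition 7 gives a short expression whose condition number is at most $4$ at every distribution that the graph allows. By Theorem 5, it still fails under exponentially small perturbations.

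**Related Work** Bellot [2026] proves lower bounds on the sensitivity of causal effects themselves, and Tikka and Karvanen [2017] study the simplification of expressions. Kivva et al. [2026] show that the do-calculus is incomplete when only certain marginals are available. We work in the classical setting, where it is complete and only stability is at issue.

Our upper bound uses two adjoint linear systems whose solvability determines a scalar. This idea appears in the example of Kivva et al. [2026], and earlier in work on doubly robust functionals [Kallus et al., 2021, Bennett et al., 2022]. Here both systems have probability vectors as solutions, which yields a game and a bound that holds uniformly.

Our lower bound uses the method of Cai et al. [1992] and the bijective games of Hella [1996]. That such arguments apply to aggregate operators is known from Hella et al. [2001]. We build the bijections from partial solutions of a linear system, as in Atserias et al. [2009], and maintain these solutions by a closure argument from proof complexity [Alekhnovich and Razborov, 2001]. Depth lower bounds in related models are due to Berkholz and Nordström [2016] and Dawar et al. [2026]. Kuhn et al. [2016] prove round lower bounds for distributed linear programming. Linear programs can be solved without breaking symmetry if unbounded iteration is allowed [Anderson et al., 2015].

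**Notation and Terminology for Graphical Models** Each bidirected edge stands for a parentless latent variable with two children. All alphabets are finite. A *table* is a strictly positive probability distribution on the observed vertices. A *model* consists of independent distributions for the latent variables and a mechanism $p(v\mid \text{parents})$ for each observed vertex, such that the observed distribution is a table. A general table need not come from a model.

We write $a=b\pm c$ for $|a-b|\le c$, and $a=e^{\pm c}b$ for $e^{-c}b\le a\le e^{c}b$. For tables $P,P'$ we put
$$d(P,P')=\max_{\mathbf v}\,|\log P(\mathbf v)-\log P'(\mathbf v)|.$$

### 1.1 DESCRIPTION OF RESULTS

We use the condition number of Gordon et al. [2021]. For positive numbers let $\mathrm{Rel}(a,a')=|a-a'|/a$, and for vectors take the maximum over coordinates.

**Definition 1 (Condition number).** For a real function $f$ of tables,
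$$\kappa(f,P)=\limsup_{P'\to P}\frac{\mathrm{Rel}(f(P),f(P'))}{\mathrm{Rel}(P,P')},\qquad \kappa(f)=\sup_P\kappa(f,P).$$
The supremum is over all tables. We set $\kappa(f,P)=\infty$ if $f(P)\le0$.

**Lemma 2.** *If $|\log f(P)-\log f(P')|\le C\,d(P,P')$ for all tables, then $\kappa(f)\le C$. Conversely, if $\kappa(f)$ is finite, this inequality holds with $C=2\kappa(f)$.*

*Proof.* The first claim follows by letting $P'\to P$. For the second, let $P_s\propto P^{1-s}(P')^{s}$ for $0\le s\le1$. Each $\log P_s(\mathbf v)$ has derivative at most $2d(P,P')$ in absolute value. Hence all Dini derivatives of $\log f(P_s)$ are bounded in absolute value by $2\kappa(f)d(P,P')$. □

To make the lower bound as broad as possible, we define expressions liberally. An *index* is a variable ranging over the alphabet of a specified vertex. A vertex may have any number of indices, like $x$ and $x'$ in the front-door formula.

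**Definition 3 (Symbolic expression).** Expressions are generated by three rules.

1. An entry $P(i_1,\dots,i_n)$, with one index per vertex, is an expression. So is $\mathbb I[i=j]$, for two indices of the same vertex.
2. If $f_1,\dots,f_s$ are expressions, with $s\ge 0$, and $\phi:\mathbb R^s\to\mathbb R$ is any function, then $\phi(f_1,\dots,f_s)$ is an expression.
3. If $f$ is an expression and $i$ is an index, then $\sum_i f$, $\prod_i f$ and $\max_i f$ are expressions.

An expression becomes a function of tables when its free indices are set to fixed *named values*. Its *depth* is the largest number of nested uses of rule 3. Its *rank* is its depth plus the number of its free indices. It is an **ID** *expression* for an effect, over given alphabets, if it returns that effect on the table of every model with those alphabets.

Every formula derived by the do-calculus has this form. A formula written with $s$ symbols has rank $O(ns)$, even if subexpressions are shared and each marginal counts as one symbol. In particular, the output of the **ID** algorithm has rank polynomial in $n$. An expression may depend on the alphabets, but it treats all unnamed values of a vertex alike.

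We now define the graph $G_k$. A *tower* has vertices $A_1,\dots,A_k,X_1,\dots,X_{k+1}$ and edges
$$A_j\to X_j\quad(j\le k),\qquad X_i\to X_j\ \text{ and }\ A_i\leftrightarrow X_j\quad(1\le i<j\le k+1).$$
Take a second tower with vertices $B_1,\dots,B_k,Z_1,\dots,Z_{k+1}$. Add vertices $W,Y$ and edges
$$Y\leftrightarrow W\leftrightarrow A_k\leftrightarrow B_k,\qquad W\to B_k,\qquad X_j\to Y,\quad Z_j\to Y\quad(j\le k+1).$$
There are $n=4k+4$ observed vertices. For fixed values $\mathbf x,\mathbf z,y$, the effect of interest is
$$\psi=P(Y=y\mid \mathbf{do}(X=\mathbf x,\,Z=\mathbf z)).$$
For any table $P$, define
$$R_P(\mathbf a,w,\mathbf b)=\frac{P(\mathbf a,\mathbf x,\mathbf b,\mathbf z,w,y)}{P(\mathbf a,\mathbf x)\,P(\mathbf b,\mathbf z\mid w)},\qquad 
\Phi(P)=\max_{\mu}\sum_w\min_{\mathbf b}\sum_{\mathbf a}\mu(\mathbf a)R_P(\mathbf a,w,\mathbf b),\tag{1}$$
where $\mu$ ranges over probability distributions on the values $\mathbf a$. This is the value of a zero-sum game in which one player chooses $\mathbf a$ and the other chooses a $\mathbf b$ for each $w$. A linear program of size polynomial in the size of the table computes it.

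**Theorem 4.** *For every $k$, all alphabets and every model on $G_k$ with table $P$, we have $\Phi(P)=\psi$. Any two tables satisfy $|\log\Phi(P)-\log\Phi(P')|\le4\,d(P,P')$. In particular, $\kappa(\Phi)\le4$.*

Our main result is that short expressions cannot come close to this.

**Theorem 5.** *Let $k$ be sufficiently large and let $r=\lfloor2^{k/25}\rfloor$, so that $r=2^{\Omega(n)}$.*

1. *There are alphabets of size $2^{O(n)}$ over which every **ID** expression $f$ for $\psi$ of rank at most $r$ has $\kappa(f)\ge r^{12}$.*
2. *There are finite alphabets over which the following holds. For every expression $f$ of rank at most $r$, there are a model, with table $P$ and effect $\psi$, and a table $\tilde P$ such that*
$$d(P,\tilde P)\le 1/r\qquad\text{and}\qquad|f(\tilde P)-\psi|>0.49 .$$

*In both parts the treatments $X_j,Z_j$ and the outcome $Y$ are binary.*

On the input $\tilde P$ of part 2, the game gives $\Phi(\tilde P)=e^{\pm4/r}\psi$. Part 2 does not require $f$ to be exact on models, so accepting some bias does not help. The theorem applies to the output of every algorithm that writes down an expression in time $2^{o(n)}$.

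**Remark 6.** Part 1 also covers formulas that use linear algebra. Over its alphabets, a matrix indexed by tuples of $O(n)$ values has dimension $2^{O(n^2)}$. Repeated squaring expresses its powers, up to that exponent, with additional depth $O(n^3)$. By the Cayley–Hamilton theorem, its determinant and inverse are functions of these powers and their traces. Solving $2^{o(n)}$ such linear systems in succession is therefore not enough.

Large alphabets are necessary for a class of expressions this broad. If all alphabets have size at most $q$, one can name every value and use rule 2 to express any function with rank at most $nq$. So over the alphabets of part 1, the least rank of an **ID** expression with polynomial condition number is $2^{\Theta(n)}$.

**Condition Numbers On and Off the Model** One might try to compare expressions by evaluating $\kappa(f,P)$ at tables that come from models. This test can be badly misleading.

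**Proposition 7.** *There is a subtraction-free **ID** expression $f_0$ for $\psi$, of rank $O(n^2)$ and valid over all alphabets, such that $\kappa(f_0,P)\le4$ at the table $P$ of every model.*

Section 2 proves Theorem 4 and Proposition 7. The proof of Theorem 5 has three steps. Section 3 constructs two games with different values that look alike locally. Section 4 shows that a tower can hide a player's optimal strategy beneath exponentially small noise. Section 5 combines these into two tables that no expression of low rank distinguishes.

## 2 THE CAUSAL EFFECT AS THE VALUE OF A GAME

Let $\upsilon,\zeta,\xi$ be the latent variables of $Y\leftrightarrow W$, $W\leftrightarrow A_k$ and $A_k\leftrightarrow B_k$, respectively. Let $U_{ij}$ be the latent variable of $A_i\leftrightarrow X_j$. The first tower receives the outside input $u=(\zeta,\xi)$, and only at $A_k$. The second receives $u=(w,\xi)$, and only at $B_k$.

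Write $K(\mathbf a,\mathbf x\mid u)$ for the product of the mechanisms of the first tower, averaged over the $U_{ij}$. Define $K'$ likewise for the second tower. Then
$$P(\mathbf a,\mathbf x,\mathbf b,\mathbf z,w,y)=\mathbb E\big[K(\mathbf a,\mathbf x\mid\zeta,\xi)\,K'(\mathbf b,\mathbf z\mid w,\xi)\,p(w\mid\zeta,\upsilon)\,p(y\mid\mathbf x,\mathbf z,\upsilon)\big],\tag{2}$$
where the expectation is over $\upsilon,\zeta,\xi$. Since these are independent,
$$P(\mathbf a,\mathbf x)=\mathbb E\,K(\mathbf a,\mathbf x\mid\zeta,\xi),\quad P(\mathbf b,\mathbf z\mid w)=\mathbb E\,K'(\mathbf b,\mathbf z\mid w,\xi),\quad\psi=\mathbb E\,p(y\mid\mathbf x,\mathbf z,\upsilon).\tag{3}$$

For any table, define recursively, for $j=1,\dots,k$,
$$q_j(a_j)=\frac1{P(a_j)}\sum_{a_1,\dots,a_{j-1}}\frac{P(a_1,\dots,a_j,x_1,\dots,x_j)}{\prod_{i<j}q_i(a_i)}.\tag{4}$$
Define $q'_j(b_j)$ in the same way for the second tower.

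**Lemma 8.** *In every model, $\sum_{\mathbf a}K(\mathbf a,\mathbf x\mid u)/\prod_{j\le k}q_j(a_j)$ is a positive number that does not depend on $u$. The same holds for the second tower.*

*Proof.* Let $\bar p_j(a_j)$ be the mechanism of $X_j$, evaluated at $\mathbf x$ and averaged over its latent parents. For $j=k+1$ it is a constant $\bar p_{k+1}$. These quantities are positive because $P$ is.

We eliminate factors from $K$ for $i=1,2,\dots$ in turn. Once the factors of $A_1,\dots,A_{i-1}$ are gone, the latent parents of $X_i$ occur only in the factor of $X_i$. That factor therefore averages to $\bar p_i(a_i)$, and we divide it out. Now $a_i$ occurs only in the factor of $A_i$, which disappears when we sum over $a_i$. After $k$ steps we have
$$\sum_{\mathbf a}\frac{K(\mathbf a,\mathbf x\mid u)}{\prod_{j\le k}\bar p_j(a_j)}=\bar p_{k+1}.$$
Apply $j-1$ such steps to the marginal of $K$ on $A_1,\dots,A_j,X_1,\dots,X_j$, and then average over $u$. The result is $P(a_j)\bar p_j(a_j)$. By eq. (4) and induction, $q_j=\bar p_j$. □

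*Proof of Theorem 4.* For any table, define probability distributions on $\mathbf a$ and on $\mathbf b$ by
$$\mu_P(\mathbf a)\propto\frac{P(\mathbf a,\mathbf x)}{\prod_jq_j(a_j)},\qquad\nu_P(\mathbf b\mid w)\propto\frac{P(\mathbf b,\mathbf z\mid w)}{\prod_jq'_j(b_j)}.$$
Suppose that $P$ comes from a model. By eq. (3), the normalizing constants are the numbers in Lemma 8. So averaging $R_P$ with $\mu_P$ removes both the factor $K$ in eq. (2) and the denominator $P(\mathbf a,\mathbf x)$. Averaging with $\nu_P$ removes $K'$ and $P(\mathbf b,\mathbf z\mid w)$. Using eq. (3) and independence again, we get
$$\sum_{\mathbf a}\mu_P(\mathbf a)R_P(\mathbf a,w,\mathbf b)=\psi_w\quad\text{for all }w,\mathbf b,\tag{5}$$
$$\sum_{w,\mathbf b}\nu_P(\mathbf b\mid w)R_P(\mathbf a,w,\mathbf b)=\psi\quad\text{for all }\mathbf a,\tag{6}$$
where $\psi_w=\mathbb E[p(w\mid\zeta,\upsilon)\,p(y\mid\mathbf x,\mathbf z,\upsilon)]$ and $\sum_w\psi_w=\psi$.

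Taking $\mu=\mu_P$ in eq. (1) and using eq. (5) gives $\Phi(P)\ge\psi$. Bounding each minimum by the average under $\nu_P(\cdot\mid w)$ and using eq. (6) gives $\Phi(P)\le\psi$.

Now let $P,P'$ be any tables, with $d(P,P')=\varepsilon$. Their marginals agree up to $e^{\pm\varepsilon}$. Each entry of $R_P$ is a product of two marginals divided by a product of two marginals, so $R_{P'}=e^{\pm4\varepsilon}R_P$. The value in eq. (1) is monotone and positively homogeneous in the payoffs. Hence $\Phi(P')=e^{\pm4\varepsilon}\Phi(P)$, and Lemma 2 gives $\kappa(\Phi)\le4$. □

The estimator $\Phi$ relies on the existence of $\mu_P$ and $\nu_P$ but never computes them. Computing them gives a short expression.

*Proof of Proposition 7.* Let
$$f_0(P)=\sum_{\mathbf a,w,\mathbf b}\mu_P(\mathbf a)\,\nu_P(\mathbf b\mid w)\,R_P(\mathbf a,w,\mathbf b).$$
It has rank $O(n^2)$ by eq. (4), and it is an **ID** expression by eq. (6). Fix the table $P$ of a model, and let $d(P,P')=\varepsilon$. Then $f_0(P')=e^{\pm4\varepsilon}\sum\mu_{P'}\nu_{P'}R_P$. Equations (5) and (6) give
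$$\sum\mu_{P'}\nu_{P'}R_P=\psi+\sum(\mu_{P'}-\mu_P)(\nu_{P'}-\nu_P)R_P.$$
The weights are smooth functions of the table, so the last sum is $O(\varepsilon^2)$ as $\varepsilon\to0$. □

## 3 TWO GAMES THAT LOOK ALIKE

From now on $k$ is large, $r=\lfloor2^{k/25}\rfloor$, and
$$T=4r,\qquad N=r^{14},\qquad L=16r^9,\qquad m=\frac{TNL}2=32r^{24},\qquad\eta=\frac N{8Tm}=\frac{r^{-11}}{1024}.$$
We need an auxiliary undirected graph. We call its vertices *sites*, to distinguish them from the vertices of $G_k$.

**Lemma 9.** *There is a simple graph with layers $1,\dots,T$, of $NL$ sites each, with the following properties. Edges join consecutive layers. Each site has exactly $N$ neighbors in each adjacent layer. Every set of $s$ sites, with $1\le s\le2r$, spans fewer than $3s$ edges.*

*Proof.* Split each layer into $N$ blocks of size $L$. Join every two blocks in consecutive layers by an independent, uniformly random perfect matching. Any $3s$ specified pairs within a set of $s\le2r$ sites are all edges with probability at most $(L-r)^{-3s}\le(2/L)^{3s}$. Within one set there are at most $(es/6)^{3s}\le(s/2)^{3s}$ choices of these pairs. So some set of size $s$ violates the claim with probability at most
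$$(TNL)^s(s/L)^{3s}\le\big(8r^3\,TN/L^2\big)^s=8^{-s}.$$
These probabilities sum to less than $1$. □

Fix such a graph and a finite field $\mathbb F$ with $2N\le|\mathbb F|<4N$. Each site $g$ assigns distinct points $c_{gh}\in\mathbb F$ to its neighbors $h$. For non-neighbors put $c_{gh}=0$. Below, a *polynomial* is a univariate polynomial over $\mathbb F$ of degree at most $9$.

Call an assignment of polynomials $\sigma_g$ to some of the sites *consistent* if:

- $\sigma_g(c_{gh})=\sigma_h(c_{hg})$ whenever two assigned sites $g,h$ are adjacent;
- $\sigma_g=0$ for assigned sites in layer $1$, and $\sigma_g=1$ for assigned sites in layer $T$.

**Lemma 10.** *There is a deterministic strategy that answers any sequence of at most $r$ sites, one at a time and without revising earlier answers, with a consistent assignment.*

*Proof.* The strategy maintains a set $C$ of assigned sites that contains all queried sites. Every site outside $C$ has at most $5$ neighbors in $C$. On a query $g\notin C$, it adds $g$, and then repeatedly adds any site with at least $6$ neighbors in the current set.

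Over all queries, fewer than $r$ sites are added by the second rule. Otherwise, just after the $r$th such addition, the set would have at most $2r$ sites and at least $6r$ edges, contrary to Lemma 9. Thus $|C|<2r$ throughout.

Each site added during a query has at most $5$ neighbors in the old set. By Lemma 9, every nonempty subset of the new sites induces average degree less than $6$. So the new sites can be ordered so that each has at most $5$ earlier new neighbors. We assign polynomials in this order. The edge conditions prescribe the value of $\sigma_g$ at no more than $10$ distinct points, so interpolation can satisfy them.

The *default* polynomial is $0$ in layers $1,\dots,2r$ and $1$ in the other layers. We choose the default whenever it satisfies the edge conditions. A site that does not get its default either lies in layer $2r$ or $2r+1$, or has an earlier neighbor that did not get its default. By induction, a path inside $C$ joins it to one of these two layers. From layer $1$ or layer $T$ such a path would need at least $2r$ sites. Hence the sites in layers $1$ and $T$ get their defaults. □

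There are $m$ sites in odd layers and $m$ in even layers. Let $\mathcal A$ be the set of pairs $a=(g,\ell)$ of an odd-layer site and a polynomial. Let $\mathcal B$ be the set of pairs $b=(h,\ell')$ of an even-layer site and a polynomial. Both sets have size $m|\mathbb F|^{10}=r^{O(1)}$.

For adjacent $g,h$, let $\mathrm{sg}(g,h)$ be $1$ if $h$ is in the layer after $g$, and $-1$ if it is in the layer before. For other pairs let it be $0$. For $\theta\in\{0,1\}$ define
$$D(a,b)=\mathrm{sg}(g,h)\,\mathbb I[\ell(c_{gh})=\ell'(c_{hg})],$$
$$\mathrm{first}(a)=\mathbb I[g\text{ is in layer }1,\ \ell=0],\qquad\mathrm{last}_\theta(b)=\mathbb I[h\text{ is in layer }T,\ \ell'=\theta].$$
Our two games have payoffs
$$M_\theta(a,b)=\eta+\frac18\Big(D(a,b)-\frac Nm\,\mathrm{first}(a)-\frac Nm\,\mathrm{last}_\theta(b)\Big).\tag{7}$$
Note that $|M_\theta|\le1/2$.

Let $\mu_\theta$ be the following distribution on $\mathcal A$. The site is uniform. Independently, the polynomial is the constant $\theta$ with probability $1-1/N$, and is uniform otherwise. Define $\nu$ on $\mathcal B$ in the same way, using the constant $0$. A distribution written as an argument of $D$ denotes averaging over that argument. Put $\eta_0=-\eta$, $\eta_1=\eta$ and
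$$D^\circ_\theta(a,b)=D(a,b)-D(a,\nu)-D(\mu_\theta,b)+D(\mu_\theta,\nu).$$
The next lemma shows that $M_\theta$ has value close to $\eta_\theta$, with $\mu_\theta$ and $\nu$ as nearly optimal strategies.

**Lemma 11.** *For all $a,b,\theta$, we have $\eta_\theta+\frac18D^\circ_\theta(a,b)=M_\theta(a,b)\pm\frac{17}{4m}$.*

*Proof.* If $\nu$ always chose the polynomial $0$, then $D(a,\nu)$ would equal
$$\frac1m\sum_h\mathrm{sg}(g,h)\,\mathbb I[\ell(c_{gh})=0].$$
For $\ell=0$ this is $N/m$ in layer $1$, and it is $0$ in the other odd layers, where the two adjacent layers cancel. For $\ell\ne0$ at most $9$ terms are nonzero.

For any distribution of the polynomial, the average lies in $[-N/m,N/m]$. The uniform component of $\nu$ therefore changes it by at most $2/m$. The same reasoning applies to $D(\mu_\theta,b)$, so
$$D(a,\nu)=\frac Nm\,\mathrm{first}(a)\pm\frac{11}m,\qquad D(\mu_\theta,b)=\frac Nm\,\mathrm{last}_\theta(b)\pm\frac{11}m .$$
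Under $\mu_\theta$, the mean of $\mathrm{first}$ is $\frac2T(\mathbb I[\theta=0]\pm1/N)$. Averaging the first estimate gives $D(\mu_\theta,\nu)=16\eta\,\mathbb I[\theta=0]\pm12/m$. The claim follows because $\eta_\theta+2\eta\,\mathbb I[\theta=0]=\eta$. □

### 3.1 REALIZING THE GAMES BY CAUSAL MODELS

Consider the *core graph*, with edges $Y\leftrightarrow W\leftrightarrow A\leftrightarrow B$ and $W\to B$. Let $t$ be an odd integer, and write $\mu_\theta^t,\nu^t$ for the product distributions on $\mathcal A^t,\mathcal B^t$.

For $a\in\mathcal A^t$ and $b\in\mathcal B^t$, let $\pi_\theta(y\mid a,b)$ be the probability that $t$ independent signs, with means $M_\theta(a^{(s)},b^{(s)})$ for $s=1,\dots,t$, have majority $y$. Let $\psi_\theta$ be the probability that $t$ independent signs of mean $\eta_\theta$ have majority $1$.

**Lemma 12.** *For each $\theta$ there is a model on the core graph with the following properties. The variables $A,B,W$ are independent, with laws $\mu_\theta^t$, $\nu^t$ and the uniform law on $\{\pm1\}^t$. The outcome $Y$ is a sign, with*
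$$\Pr[Y=1]=\psi_\theta,\qquad\Pr[Y=y\mid a,b,w]=e^{\pm9t/m}\,\pi_\theta(y\mid a,b).$$

*Proof.* First let $t=1$. Let $\upsilon,\zeta$ be uniform signs. Let $\xi=(g^*,h^*,\chi)$ consist of a uniform odd-layer site, a uniform even-layer site and a uniform function $\chi:\mathbb F\to\{\pm1\}$, all independent. For $a=(g,\ell)$ and $b=(h,\ell')$ put
$$I_a=m\,\mathbb I[g=g^*],\qquad F_a=I_a\,\mathrm{sg}(g^*,h^*)\,\chi(\ell(c_{g^*h^*})),$$
$$J_b=m\,\mathbb I[h=h^*],\qquad H_b=J_b\,\chi(\ell'(c_{h^*g^*})).$$
Then $\mathbb E[F_aH_b]=D(a,b)$. The centered versions
$$F^\circ_a=F_a-\sum_{a'}\mu_\theta(a')F_{a'},\qquad H^\circ_b=H_b-\sum_{b'}\nu(b')H_{b'}$$
therefore satisfy $\mathbb E[F^\circ_aH^\circ_b]=D^\circ_\theta(a,b)$. The mechanisms are $W=\zeta\upsilon$ and
$$p(a\mid\zeta,\xi)=\tfrac12\mu_\theta(a)(1+I_a+\zeta F_a^\circ),\qquad p(b\mid w,\xi)=\tfrac12\nu(b)(1+J_b+wH_b^\circ),$$
$$p(y\mid\upsilon)=\tfrac12(1+y\eta_\theta+y\upsilon/2).$$
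These are probability distributions: $\sum_a\mu_\theta(a)I_a=1$ and $|F_a^\circ|\le I_a+1$, and likewise for $b$.

To compute the observed law, substitute $\zeta=w\upsilon$ and expand the product of the mechanisms. Terms containing exactly one of $F_a^\circ,H_b^\circ$ have mean zero, by the symmetry $\chi\mapsto-\chi$. Also $\mathbb E[(1+I_a)(1+J_b)]=4$. Averaging over $\upsilon$ leaves
$$\Pr[a,b,w,y]=\tfrac14\,\mu_\theta(a)\,\nu(b)\,\Big(1+y\big(\eta_\theta+\tfrac18D_\theta^\circ(a,b)\big)\Big).$$
Summing over $y$ gives the independence of $A,B,W$, and $Y$ has mean $\eta_\theta$. By Lemma 11 and $|M_\theta|\le1/2$, the last factor equals $e^{\pm9/m}(1+yM_\theta(a,b))$.

For general $t$, take $t$ independent copies of this model and let $Y$ be the majority of the $t$ outcomes. The error factors multiply. □

## 4 HIDING THE OPTIMAL STRATEGIES

In the core model, the strategies $\mu_\theta^t$ and $\nu^t$ are visible as marginals. We now show that a tower can divide such a marginal out of the observed distribution, leaving only an exponentially small trace of it.

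Let $S$ be a finite set with $|S|\ge2$. Give $A_j$ the alphabet $\Lambda_j=S\times\{\pm1\}$ for $j<k$. Give $A_k$ the alphabet $\Lambda_k=S\times\{1\}$, which we identify with $S$. The $X_j$ take values in $\{0,1\}$. From here on $\mathbf x,\mathbf z,y$ denote arbitrary values.

**Lemma 13.** *Let $\mu$ be a positive distribution on $S$. Let $p(\cdot\mid u)$ be a distribution on $S$ for each of finitely many inputs $u$. Put $\tau=2^{2-k}\log(1/\min\mu)$. For every sufficiently small $\rho>0$, the tower has latent distributions and mechanisms such that*
$$K(\mathbf a,\mathbf x\mid u)=e^{\pm\tau}\,\Gamma(\mathbf a,\mathbf x)\cdot\begin{cases}p(a_k\mid u)/\mu(a_k)&\text{if }\mathbf x=\mathbf 1,\\1&\text{otherwise.}\end{cases}$$
*Here $\Gamma(\mathbf a,\mathbf x)>0$ depends only on $\rho,k,|S|,\mathbf x$, the signs of $a_1,\dots,a_k$, and which of their $S$-components are equal.*

*Proof.* For $a=(s,\epsilon)$ write $\bar a=(s,-\epsilon)$, and put
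$$\omega_j(a)=\mu(s)^{-\epsilon\,2^{j-k}},\qquad\lambda=\rho^{k+1}.$$
Each latent variable has a special value *off*, and otherwise is said to be *on*. The tower is defined as follows.

- For $i<j\le k$, the latent $U_{ij}$ takes each value in $\Lambda_i$ with probability $\lambda$.
- For $i<k$, the latent $U_{i,k+1}$ takes each value $a\in\Lambda_i$ with probability $\lambda/\omega_i(a)$. The latent $U_{k,k+1}$ is on with probability $\lambda$.
- For $i<k$, the vertex $A_i$ copies $U_{ij}$ for the largest $j$ such that $U_{ij}$ is on. If there is no such $j$, it is uniform.
- The vertex $A_k$ is drawn from $p(\cdot\mid u)$ if $U_{k,k+1}$ is on, and is uniform otherwise.
- For $j\le k$, call level $j$ *triggered* if $X_i=1$ and $U_{ij}=\bar A_j$ for all $i<j$. Then $X_j=1$ with probability $\rho\,\omega_j(A_j)$ if level $j$ is triggered, and with probability $\rho^2\lambda^{j-1}$ otherwise.
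- If $X_1=\dots=X_k=1$, then $X_{k+1}$ is the indicator that all the $U_{i,k+1}$ are on. Otherwise it is a fair coin.

We let $\rho\to0$ with everything else fixed.

*The case $\mathbf x=\mathbf 1$.* All the $U_{i,k+1}$ must be on, with $U_{i,k+1}=a_i$ for $i<k$. Together with the draw of $A_k$, this contributes
$$\lambda^k\,p(a_k\mid u)\prod_{i<k}\omega_i(a_i)^{-1}.$$
The other latent variables now affect only $X_1,\dots,X_k$. Averaging over them, each $X_j$ contributes $(1+O(\rho))\lambda^{j-1}\rho\,\omega_j(a_j)$. All weights cancel except $\omega_k(a_k)=1/\mu(a_k)$. This proves the claim with $\Gamma=\rho^k\lambda^{k(k+1)/2}$.

*The case $\mathbf x\ne\mathbf 1$.* Let $j^*$ be the largest $j\le k$ such that
$$x_1=\dots=x_j=1\qquad\text{and}\qquad a_i=\bar a_j\ \text{ for all }i<j.$$
If $x_1=0$, let $j^*=0$. Let $\Pi$ be the product of $\rho^2\lambda^{j-1}$ over all $j\le k$ with $x_j=1$.

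Fix a configuration of the $U_{ij}$. Call level $j\le k$ *useful* if it is triggered and $x_j=1$. Call $U_{ij}$ *wasted* if it is on and level $j$ is not useful. Level $k+1$ is never useful. A useful level contributes a factor of order $\lambda^{j-1}\rho$ in place of its factor in $\Pi$. So the configuration contributes
$$O\big(\Pi\,\rho^{-\#\text{useful}}\,\lambda^{\#\text{wasted}}\big)$$
to $K(\mathbf a,\mathbf x\mid u)$. If some latent variable is wasted, this is $O(\Pi\rho)$, since there are at most $k$ useful levels.

Suppose that none is wasted and that the contribution is nonzero. If $j$ is the highest useful level, then each $A_i$ with $i<j$ copies $U_{ij}=\bar a_j$. Hence $j\le j^*$. Exactly one such configuration has $j^*$ useful levels: the one with $U_{ij}=\bar a_j$ for $i<j\le j^*$ and all other latent variables off. All other configurations contribute $O(\Pi\rho^{1-j^*})$. Therefore
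$$K(\mathbf a,\mathbf x\mid u)=(1+O(\rho))\,\Gamma\prod_{j\le j^*}\omega_j(a_j),\qquad\Gamma=c\,\Pi\,\rho^{-j^*}\prod_{i=\max(j^*,1)}^k|\Lambda_i|^{-1},$$
where $c=1$ if $x_1=\dots=x_k=1$, and $c=1/2$ otherwise. This $\Gamma$ has the required dependence.

If $j^*=0$, the product of weights is empty. Otherwise write $a_{j^*}=(s,\epsilon)$. Since $2^{j^*}-\sum_{1\le j<j^*}2^j=2$,
$$\prod_{j\le j^*}\omega_j(a_j)=\mu(s)^{-\epsilon\,2^{1-k}}=e^{\pm\tau/2}.$$
For small $\rho$, the factor $1+O(\rho)$ is also $e^{\pm\tau/2}$. □

## 5 LOWER BOUNDS FOR SYMBOLIC EXPRESSIONS

For each $\theta$ we assemble a model on $G_k$. The latent variables $\upsilon,\zeta,\xi$ and the vertex $W$ are those of Lemma 12. The first tower comes from Lemma 13, with $S=\mathcal A^t$, the distribution $\mu_\theta^t$, and the core mechanism of $A$. The second uses $\mathcal B^t$, the distribution $\nu^t$, and the core mechanism of $B$. We use one sufficiently small $\rho$ for both towers and both values of $\theta$.

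The outcome $Y$ follows its core mechanism when $\mathbf x=\mathbf z=\mathbf 1$, and is a uniform sign otherwise. The effect
$$\psi=P(Y=1\mid\mathbf{do}(X=\mathbf 1,Z=\mathbf 1))$$
therefore equals $\psi_\theta$. Let $P_\theta$ be the observed distribution.

Every atom of $\mu_\theta$ and $\nu$ has mass at least $1/(N|\mathcal A|)$. Since $2^k\ge r^{25}$, both towers have
$$\tau\le2^{2-k}\,t\log(N|\mathcal A|)=O(t\,r^{-25}\log r)\le\frac t{2m}.$$
Define
$$Q_\theta(\mathbf a,\mathbf x,\mathbf b,\mathbf z,w,y)=2^{-t}\,\Gamma(\mathbf a,\mathbf x)\,\Gamma(\mathbf b,\mathbf z)\cdot\begin{cases}\pi_\theta(y\mid a_k,b_k)&\text{if }\mathbf x=\mathbf z=\mathbf 1,\\1/2&\text{otherwise.}\end{cases}\tag{8}$$

Substitute Lemma 13 into eq. (2), and take the factors $\Gamma$ outside the expectation. If $\mathbf x=\mathbf z=\mathbf 1$, what remains is the core probability of $(a_k,b_k,w,y)$ divided by $\mu_\theta^t(a_k)\nu^t(b_k)$. In the other cases it is $2^{-t-1}$, because $A,B,W$ are independent in the core. Lemma 12 thus gives $P_\theta=e^{\pm10t/m}Q_\theta$. In particular, $P_\theta$ is strictly positive.

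The total mass of $Q_\theta$ is $e^{\pm10t/m}$. Summing eq. (8) over $y$ shows that it does not depend on $\theta$. Let $\tilde P_\theta$ be $Q_\theta$ divided by this mass. Then
$$d(P_\theta,\tilde P_\theta)\le20t/m.\tag{9}$$

**Lemma 14.** *Let $f$ be an expression of rank at most $r$, with any named values. After a suitable relabeling of the values of the vertices $A_j,B_j$ in $\tilde P_1$, we have $f(\tilde P_0)=f(\tilde P_1)$.*

*Proof.* A value of a vertex $A_j$ or $B_j$ consists of a sign and $t$ coordinates of the form $(g,\ell)$. We use $t$ separate runs of the strategy in Lemma 10, one for each coordinate.

Call two assignments $\alpha,\beta$ of values to a set of indices *$j$-matched* if there are such runs, with at most $j$ queries each, for which the following holds. Every site occurring in coordinate $s$ of a value in $\alpha$ has been queried in run $s$. The assignment $\beta$ is obtained from $\alpha$ by replacing each such coordinate $(g,\ell)$ by $(g,\ell+\sigma_g)$, where $\sigma_g$ is the answer in run $s$. Signs, and the values of all other vertices, are unchanged.

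We claim that if $\alpha,\beta$ are $j$-matched and an expression $f'$ has depth at most $r-j$, then
$$f'(\tilde P_0;\alpha)=f'(\tilde P_1;\beta).\tag{10}$$
We use induction on the structure of $f'$.

For rule 1, the shift depends only on the coordinate and the site. It therefore preserves equalities and non-equalities between values, and hence the factors $\Gamma$. The edge conditions of a consistent assignment show that it preserves $D$. It preserves $\mathrm{first}$, because $\sigma_g=0$ in layer $1$. It turns $\mathrm{last}_0$ into $\mathrm{last}_1$, because $\sigma_g=1$ in layer $T$. By eq. (7) it turns $M_0$ into $M_1$ in each coordinate, and hence $\pi_0$ into $\pi_1$. Equation (8) now gives eq. (10).

Rule 2 preserves eq. (10) immediately.

For rule 3, suppose that the bound index belongs to a vertex $A_i$ or $B_i$. Define a map on its alphabet as follows. In coordinate $s$, send $(g,\ell)$ to $(g,\ell+\sigma_g)$, where $\sigma_g$ is the answer that run $s$ would give if $g$ were its next query. For each site this is a translation, so the map is a bijection. Giving the index any value in $\alpha$ and its image in $\beta$ yields $(j+1)$-matched assignments. For an index of any other vertex, use the identity map. By induction, the two sides aggregate the same multiset of numbers. This proves the claim.

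Now let $\alpha$ consist of the $j$ named values of $f$. Introducing them one at a time, as in the last step, produces a $j$-matched $\beta$. The depth of $f$ is at most $r-j$, so $f(\tilde P_0;\alpha)=f(\tilde P_1;\beta)$. Since $\alpha$ and $\beta$ have the same pattern of equalities, some permutations of the alphabets of the $A_i,B_i$ carry $\beta$ to $\alpha$. Relabeling a table and the named values together does not change the value of an expression, and the lemma follows. □

*Proof of Theorem 5.* Let $f$ have rank at most $r$. Apply the relabeling of Lemma 14 both to $\tilde P_1$ and to the model with $\theta=1$. This changes neither $\psi_1$ nor eq. (9), and now $f(\tilde P_0)=f(\tilde P_1)$.

For part 1, take $t=1$. The alphabets have size $r^{O(1)}=2^{O(n)}$, and $\psi_\theta=(1+\eta_\theta)/2$. Suppose that $f$ is an **ID** expression with finite condition number. Then $f(P_\theta)=\psi_\theta$, so Lemma 2 and eq. (9) give
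$$2\eta\le\log\frac{\psi_1}{\psi_0}\le\sum_{\theta}\big|\log f(P_\theta)-\log f(\tilde P_\theta)\big|\le\frac{80\,\kappa(f)}m.$$
Hence $\kappa(f)\ge\eta m/40=r^{13}/1280\ge r^{12}$.

For part 2, let $t$ be the least odd integer with $t\ge10/\eta^2$. Then $t=O(r^{22})$, so the distance in eq. (9) is $O(r^{-2})$, which is at most $1/r$. By Hoeffding's inequality, both $\psi_0$ and $1-\psi_1$ are at most $\exp(-t\eta^2/2)\le e^{-5}<0.01$. The common value $f(\tilde P_0)=f(\tilde P_1)$ must differ from one of $\psi_0,\psi_1$ by more than $0.49$. □

## 6 CONCLUSION

Exact identification and stable identification need different tools. On the graphs $G_k$, a linear program recovers the effect while amplifying the relative error in the data by a factor of at most about $4$. No choice among symbolic expressions of subexponential size comes within an exponential factor of this. A general notion of the best way to compute an effect must therefore admit optimization problems as answers, or else exponentially large formulas. By Proposition 7, it must also take account of inputs that lie off the model.

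Several questions remain. Our alphabets have exponential size in part 1 of Theorem 5 and doubly exponential size in part 2. By Remark 6, a separation for binary variables would need a narrower class of expressions. We also do not know whether a single expression of any size has polynomial condition number on $G_k$ over all alphabets. The main open problem is to find an identification algorithm that may output optimization problems such as eq. (1), and whose output is nearly optimally conditioned on every graph.
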